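# Sampling Finite-Variance Lévy Processes over a Channel with Random Delay: Exact Thresholds, and When the Wiener Process Is the Hardest Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real Lévy process with finite variance is sampled causally. The samples reach a remote estimator through a queue whose service times are i.i.d. with finite second moment. We minimize the mean square error under a sampling rate constraint, a problem that Sun, Polyanskiy and Uysal solved for the Wiener process. As in their work, the estimator draws no inference from silence.

Two versions are solved exactly. In one, the estimator holds the last sample and samples are taken only at an idle server. In the other, both the held value and the sampling times are free. In both, a possibly randomized two-threshold policy is optimal, and the thresholds are ratios of moments of the running supremum and infimum.

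We then compare sources of equal variance. Among symmetric sources whose Lévy density is a convex function of the squared jump size, the Wiener process is the unique hardest one, for every such queue and every rate. For any source with a finite fourth moment, the Wiener error formula, evaluated with the source's own increments, is achievable in the second version. In the first version, a lattice source can be strictly harder than the Wiener process.

## I. Introduction

Many signals that are monitored in real time move by jumps. Examples include a price after an announcement, the load on a grid after a fault, and the backlog of a server after a batch arrival. A sensor that reports such a signal over a slow link must decide when an update is worth the time for which it blocks the link.

Sun, Polyanskiy and Uysal [1] answered this question for a Wiener process $W$. Their channel is a first-in, first-out (FIFO) queue with i.i.d. service times distributed as $Y$. The estimator holds the last delivered sample, and the sampling rate may not exceed $f_{\max}$. By their Theorem 1, an optimal regenerative policy samples as soon as the server is idle and the absolute error is at least $\sqrt\beta$, where

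$$\mathbb E\max(\beta,W_Y^2)=\max\Big\{\frac1{f_{\max}},\ \frac{\mathbb E\max(\beta^2,W_Y^4)}{2\beta}\Big\}.\tag{1}$$

The resulting mean square error (MSE) is

$$\mathsf{mse}_W=\frac{\mathbb E\max(\beta^2,W_Y^4)}{6\,\mathbb E\max(\beta,W_Y^2)}+\mathbb EY.\tag{2}$$

More general signal models are named in [1] as a direction for future work. We take the signal to be any real Lévy process $X$ with finite variance, and we ask what replaces (1)–(2) and whether (2) remains a guarantee. The contributions are as follows.

- We find the optimal policy and the optimal MSE in the two versions described in the abstract (Theorem 1). The source need not be symmetric, unimodal or continuous, and competing policies need not be regenerative. Theorem 1 of [1] is a special case.
- We prove that (2) is the exact worst case over symmetric unit-variance sources whose Lévy density is convex in the squared jump size (Theorem 2). This holds for every service distribution with $\mathbb EY^2<\infty$ and every rate.
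- If $X$ has a finite fourth moment and the held value may differ from the sample, then (2) is achievable with $X_Y$ in place of $W_Y$ (Theorem 3). At zero delay this gives the bound $1/(6f_{\max})$, which we prove for every unit-variance Lévy source.
- With the last-sample estimator and sampling at an idle server, symmetry alone does not make the Wiener process the hardest source (Theorem 4).

Section II reviews earlier work and Section III gives the model. Section IV states the results, Section V proves Theorem 1, and Section VI treats examples.

## II. Related Work

Threshold sampling of the Wiener process without delay was studied in [2]–[4], and [1] added the queue. Later papers treat Ornstein–Uhlenbeck sources [5], two-way delay [6], unknown delay statistics [7] and packet loss [8]. The source in each of them is a Gaussian diffusion.

For channels without delay, thresholds and estimators have been optimized jointly when the noise is symmetric and unimodal, in discrete time [9] and for continuous Markov processes [10]. Under other sampling rules silence can be very informative [11]. We keep the convention of [1] and do not exploit it.

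For two-sided stopping and impulse control of Lévy processes, [12]–[14] give verification theorems and solve particular models. Their hypotheses have to be checked for each process.

Several ideas below are borrowed.

- The reduction to one stopping problem per sample follows [1].
- Expected-supremum representations go back to Bank and El Karoui [15], and [12] uses them for two-sided problems. Our deduction of optimality from such a representation is Weber's prevailing-charge argument [16].
- Path reversal and splitting at the maximum are classical [17], [18].
- The variable $J$ in Appendix C is the increment in the zero-bias transformation [19] of an infinitely divisible law.

## III. System Model and Problem Formulation

### A. Source, Channel and Estimator

Let $X$ be a Lévy process with $X_0=0$, $\mathbb EX_1=0$ and $\mathbb EX_1^2=1$. This is only a normalization: both terminals can subtract a known drift, and a variance $\sigma^2$ multiplies every MSE by $\sigma^2$.

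The service times $Y_1,Y_2,\ldots\ge0$ are i.i.d. and independent of $X$, with $\mu=\mathbb EY$ and $\mathbb EY^2<\infty$. Sample $i$ is taken at $S_i$, enters service at $G_i=\max(S_i,D_{i-1})$, and is delivered at $D_i=G_i+Y_i$. Set $S_0=G_0=D_0=Y_0=0$.

The estimate changes only at deliveries:

$$\hat X_t=\xi_i\quad\text{for }t\in[D_i,D_{i+1}),\qquad \xi_0=0.$$

We write $e_t=X_t-\hat X_t$. The estimator of [1] is $\xi_i=X_{S_i}$.

### B. Sampling Policies

Let $(\mathcal F^i_t)_{t\ge0}$ be the usual augmentation of the filtration generated by $(X_s)_{s\le t}$, by $Y_1,\dots,Y_i$, and by an independent random seed shared by the terminals. A policy is *causal* if:

- $S_1\le S_2\le\cdots$;
- each $S_{i+1}$ is a finite $\mathcal F^i$-stopping time;
- each $\xi_i$ is $\mathcal F^i_{S_i}$-measurable.

This includes the samplers of [1], which learn the service times from acknowledgements.

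### C. Optimal Sampling Problem

We minimize

$$\mathsf{mse}=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Te_t^2\,dt\quad\text{subject to}\quad\liminf_{n\to\infty}\frac{S_n}n\ge\frac1{f_{\max}}\ \text{ a.s.}\tag{3}$$

For the regenerative policies of [1], $S_n/n$ and $\mathbb ES_n/n$ have the same constant limit, so this constraint agrees with the one used there. We allow $0<f_{\max}\le\infty$, excluding only the case in which $\mu=0$ and $f_{\max}=\infty$. There are two versions of (3).

- **Problem L** (last sample): causal policies with $\xi_i=X_{S_i}$ and $S_{i+1}\ge D_i$.
- **Problem H** (arbitrary held value): all causal policies, including those that queue samples.

Their optimal values are $\mathsf{mse}_L$ and $\mathsf{mse}_H$. The optimum for the last-sample estimator with queueing allowed lies between them.

## IV. Optimal Sampling Policies

### A. General Lévy Sources

Let $A_t=\sup_{s\le t}X_s$, $B_t=-\inf_{s\le t}X_s$ and $R_t=A_t+B_t$. Define a measure $N$ by

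$$N[\varphi]=\int_0^\infty\mathbb E\,\varphi(A_t,B_t,X_t)\,dt .$$

For $L>0$, the mass $n(L)=N[R\le L]$ is the mean time until the range exceeds $L$, and $0<n(L)<\infty$. Let $P_L=N(\,\cdot\mid R\le L)$, with expectation $\langle\cdot\rangle_L$. Define

$$\ell(L)=\frac{\langle (L-B)^2-A^2\rangle_L}{2\langle L-R\rangle_L},\qquad r(L)=\frac{\langle (L-A)^2-B^2\rangle_L}{2\langle L-R\rangle_L}.\tag{4}$$

Then $\ell,r\ge0$ and $\ell+r=L$. Expanding the squares shows that

$$\kappa(L):=\langle(\ell(L)-A)^2\rangle_L=\langle(r(L)-B)^2\rangle_L .$$

Set $\ell(0)=r(0)=\kappa(0)=0$.

**Lemma 1.** *The functions $\ell$, $r$ and $\kappa$ are continuous, strictly increasing bijections of $[0,\infty)$. Both $\ell$ and $r$ lie between $\sqrt\kappa$ and $2\sqrt\kappa$.*

*Proof.* See Section V-A. ∎

Hence $\Gamma(-\ell(L))=\Gamma(r(L))=\kappa(L)$ defines a continuous function $\Gamma$ on $\mathbb R$. For $c\ge0$ put

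$$\bar\Gamma^x_t=\sup_{s\le t}\Gamma(x+X_s),\qquad V_c(x)=\mathbb E\int_0^\infty(c-\bar\Gamma^x_t)^+dt .$$

Let $K=\{0\}$ in Problem L and $K=\mathbb R$ in Problem H, and set

$$U_c(y)=\max_{b\in K}\{\mathbb EV_c(b+X_y)-\mu b^2\},\qquad \Phi(c)=c\mu+\mathbb EU_c(Y)-\tfrac12\mathbb EY^2 .\tag{5}$$

The function $V_c(x)$ is jointly continuous, and it is convex and nondecreasing in $c$. If $c=\kappa(L)$, it vanishes outside $[-\ell(L),r(L)]$ and is at most $c\,n(L)$. Also $V_c(x)/c\uparrow\infty$ as $c\to\infty$. Thus $\Phi$ is continuous, convex and nondecreasing, with $\Phi(0)\le0$ and unbounded slope. We write $\Phi'_\pm$ for its one-sided derivatives.

**Theorem 1.** *In the model of Section III, the optimal value of Problem L or H is*

$$\mu+\max_{c\ge0}\{c-f_{\max}\Phi(c)^+\},\tag{6}$$

*where $\infty\cdot0=0$. The maximum is attained at*

$$c^*=\min\{c\ge0:\ \Phi(c)\ge0,\ \Phi'_+(c)\ge1/f_{\max}\}.\tag{7}$$

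*Let $\ell,r$ be given by (4) at $L=\kappa^{-1}(c^*)$, and let $I^+=[-\ell,r]$ and $I^-=(-\ell,r)$. There are i.i.d. signs $\epsilon_i$ and maximizers $b^\pm(y)$ in (5) at $c^*$ such that the following policy is optimal:*

$$\xi_i=X_{S_i}-b^{\epsilon_i}(Y_i)\quad(i\ge1),\qquad S_{i+1}=\inf\{t\ge D_i:\ X_t-\xi_i\notin I^{\epsilon_i}\}.\tag{8}$$

*If $\Phi(c^*)=0$ or $\Phi$ is differentiable at $c^*$, all signs can be taken to be $+$.*

*Proof.* See Section V. ∎

The nested intervals $[-\ell(L),r(L)]$ depend only on the source. The channel and the rate constraint select one of them. For a symmetric source $\ell=r$, whatever the shape of its jump distribution.

### B. The Wiener Process

For $X=W$, the mean exit time of an interval gives $N[A\le y,\,B\le z]=yz$. So $(A,B)$ is uniform on a triangle under $P_L$, and $\ell=r=L/2$, $\kappa=L^2/12$ and $\Gamma(x)=x^2/3$. With $\beta=3c$,

$$V^W_c(x)=\int_0^c(3s-x^2)^+ds=\tfrac16\big((\beta-x^2)^+\big)^2 .$$

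This function is even and unimodal, so $b=0$ is optimal in (5). We now use the identity

$$\big((\beta-x^2)^+\big)^2+2\beta x^2-x^4=2\beta\max(\beta,x^2)-\max(\beta^2,x^4)\tag{9}$$

and $\mathbb EW_Y^4=3\mathbb EY^2$. They give

$$\Phi^W(c)=\tfrac16\mathbb E\big[2\beta\max(\beta,W_Y^2)-\max(\beta^2,W_Y^4)\big],\qquad(\Phi^W)'(c)=\mathbb E\max(\beta,W_Y^2).$$

Then (7) becomes (1), and (6) becomes (2). This recovers Theorem 1 of [1], with optimality over the larger class of Problem H.

### C. Comparison with the Wiener Process

Let $\mathcal C$ be the class of symmetric unit-variance Lévy processes whose Lévy measure is $k(z^2)\,dz$, with $k$ convex on $(0,\infty)$. A Brownian component is allowed, and $k=0$ gives $W$.

The class contains every unit-variance subordinated Brownian motion, because $k$ is then a mixture of exponentials. Examples are the symmetric variance-gamma and normal inverse Gaussian processes, and jump diffusions with centered Gaussian or Laplace jumps.

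**Theorem 2.** *For every $X\in\mathcal C$, and every service distribution and rate allowed in Section III,*

$$\mathsf{mse}_L=\mathsf{mse}_H\le\mathsf{mse}_W ,$$

*with equality on the right only for the Wiener process.*

*Proof.* See Appendix C. ∎

In particular, queueing a sample is never useful for a source in $\mathcal C$. The next bound makes no assumption on the shape of the jumps.

**Theorem 3.** *Suppose that $\mathbb EX_1^4<\infty$ or that $Y=0$ a.s. For every $\beta>0$ with $\mathbb E\max(\beta,X_Y^2)\ge1/f_{\max}$,*

$$\mathsf{mse}_H\le\frac{\mathbb E\max(\beta^2,X_Y^4)}{6\,\mathbb E\max(\beta,X_Y^2)}+\mu .$$

*In particular, if $Y=0$ a.s., the maximum of $\mathsf{mse}_H$ over all unit-variance Lévy sources is $1/(6f_{\max})$, and $W$ attains it.*

*Proof.* See Appendix C. ∎

Theorem 2 does not extend to all symmetric sources.

**Theorem 4.** *Let $X$ jump by $\pm1$ with equal probabilities at total rate one. Let $Y=y$ be constant and $1/f_{\max}=\mathbb E\max(2,W_y^2)$. Then $\mathsf{mse}_L>\mathsf{mse}_W$ for all sufficiently small $y>0$.*

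*Proof.* See Section VI. ∎

## V. Proof of Theorem 1

There are four steps. We show that the intervals (4) are nested, and use this to solve the stopping problem for one sample. We then bound the MSE of every causal policy from below, and finally show that (8) attains the bound.

### A. Monotonicity of the Thresholds

Put $\Delta=\langle L-R\rangle_L$, $u=\ell-\langle A\rangle_L$ and $v=r-\langle B\rangle_L$. These are right-continuous functions of $L$, and $u+v=\Delta>0$. By Fubini's theorem,

$$n(L)\Delta(L)=\int_0^Ln(s)\,ds,\qquad \ell(L)=\frac{\int_0^Ln(s)\langle s-B\rangle_s\,ds}{\int_0^Ln(s)\,ds}.$$

So $\ell$ and $r$ are locally Lipschitz on $(0,\infty)$, with right derivatives

$$\ell'=v/\Delta,\qquad r'=u/\Delta.\tag{10}$$

The main difficulty is to show that $u,v\ge0$. This will follow from part (c) of the next lemma.

**Lemma 2.** *The following hold for every $L>0$, for both $X$ and $-X$.*

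*(a) Under $P_L$, the variables $A$ and $A-X$ are independent, and $A-X$ has the law of $B$.*

*(b) $\kappa\ge\ell^2/4$.*

*(c) $\langle A^2\rangle_L\le\langle(L-B)^2\rangle_L-\tfrac12\langle L-B\rangle_L^2$.*

*(d) $\kappa(L)-\kappa(L_0)=\int_{L_0}^L(2uv/\Delta)\,ds$ for $0<L_0<L$.*

*Proof.* See Appendix A. ∎

*Proof of Lemma 1.* Write $a=\langle A\rangle_L$, so that $\langle L-B\rangle_L=a+\Delta$. By (4) and part (c),

$$2\Delta u\ge\tfrac12(a+\Delta)^2-2a\Delta=\tfrac12(\Delta-a)^2 .$$

Thus $u\ge0$, and likewise $v\ge0$.

Suppose that $u=0$ on an interval. There $\ell=a=\Delta$ and $\ell'=1$. It follows that $n=\ell^{-1}\int_0^Ln$ has derivative zero, so $P_L$ and $a$ are constant. This contradicts $a=\ell$. The same argument applies to $v$.

By right-continuity, every interval therefore contains a subinterval on which $u,v>0$. By (10) and (d), the functions $\ell,r,\kappa$ are strictly increasing. They tend to $0$ at $0$, since $\ell,r,\sqrt\kappa\le L$.

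Next, $\kappa'=2vr'\le2rr'$ gives $\kappa\le r^2$, and likewise $\kappa\le\ell^2$. Part (b) gives $\kappa\ge\max(\ell,r)^2/4\ge L^2/16$. Hence all three functions are unbounded. ∎

### B. Per-Sample Optimal Stopping

For $c=\kappa(L)$, let $\tau_c^+$ and $\tau_c^-$ be the exit times of $x+X$ from $[-\ell(L),r(L)]$ and $(-\ell(L),r(L))$. We use $\tau_c^-$ only for $c>0$.

**Lemma 3.** *Let $\tau$ be an integrable stopping time of a filtration in which $X$ is a Lévy process. For all $x\in\mathbb R$ and $c\ge0$,*

$$\mathbb E\int_0^\tau\big(c-(x+X_t)^2\big)dt\le V_c(x).$$

*Equality holds for $\tau_c^\pm$, and $\mathbb E\tau_c^\pm$ are the one-sided derivatives of $V_c(x)$ in $c$.*

*Proof.* See Appendix B. ∎

### C. A Lagrangian Lower Bound

If $f_{\max}<\infty$, the concave function $c-f_{\max}\Phi(c)^+$ has positive right derivative below $c^*$ and nonpositive right derivative at $c^*$. If $f_{\max}=\infty$, then $c^*$ is the unique root of $\Phi$. In both cases $c^*$ attains the maximum in (6). For the rest of this section, $c=c^*$.

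Fix a feasible policy with finite MSE, a level $M>0$, and a number $f>f_0:=\min(f_{\max},1/\mu)$. Let $\mu_M=\mathbb E(Y\wedge M)$ and $m_M=\mathbb E(Y\wedge M)^2$. Define $U^M\ge0$ as in (5) with $\mu_M$ in place of $\mu$, and put

$$\Phi_M=c\mu+\mathbb EU^M(Y)-m_M/2 .$$

Then $\Phi_M\ge\Phi(c)\ge0$. A maximizer $b$ satisfies $\mu_Mb^2\le\sup V_c$, so $\Phi_M\to\Phi(c)$ as $M\to\infty$.

For $T>0$, let $k=\lceil fT\rceil$, $\rho_i=G_{i+1}\wedge T$ and $C_T=\#\{1\le i\le k:G_i\le T\}$. Define

$$q_i=\mathbf 1_{\{D_i\le T\}}\Big[\int_{D_i}^{\rho_i}(X_t-\xi_i)^2dt+\mu_M(X_{\rho_i}-\xi_i)^2\Big].$$

We first bound $\sum\mathbb Eq_i$ from above. If $G_{i+1}\le T$, the squared error accumulated in the first $Y_{i+1}\wedge M$ time units after $G_{i+1}$ has conditional mean $\mu_M(X_{\rho_i}-\xi_i)^2+m_M/2$. At most one index satisfies $D_i\le T<G_{i+1}$, and for it $X_{\rho_i}-\xi_i=e_T$. Hence

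$$\sum_{i=0}^{k-1}\mathbb Eq_i+\frac{m_M}2\mathbb EC_T\le\mathbb E\int_0^{T+M}e_t^2dt+\mu\,\mathbb Ee_T^2.\tag{11}$$

For a bound from below, put $z=X_{D_i}-\xi_i$. On $\{D_i\le T\}$, Lemma 3 and Wald's identity give

$$\mathbb E[q_i\mid\mathcal F^i_{D_i}]\ge(c+\mu_M)\,\mathbb E[\rho_i-D_i\mid\mathcal F^i_{D_i}]+\mu_Mz^2-V_c(z).$$

The variables $Y_i$, $D_i$ and $b_i=X_{G_i}-\xi_i\in K$ are $\mathcal F^i_{G_i}$-measurable. Given this $\sigma$-field, $z-b_i$ is a fresh increment of $X$ over a time $Y_i$. So $\mu_Mz^2-V_c(z)$ has conditional mean at least $\mu_MY_i-U^M(Y_i)$, and

$$\mathbb Eq_i\ge(c+\mu_M)\,\mathbb E\big[(\rho_i-G_i)\mathbf 1_{\{D_i\le T\}}\big]-\mathbb E\big[(cY_i+U^M(Y_i))\mathbf 1_{\{G_i\le T\}}\big].$$

Let $\Theta_T=\sum_{i<k}(\rho_i-G_i)\mathbf 1_{\{D_i\le T\}}$. Since $Y_i$ is independent of $G_i$ and $C_T\le k$, inequality (11) yields

$$\mathbb E\int_0^{T+M}e_t^2dt+\mu\,\mathbb Ee_T^2\ge(c+\mu_M)\,\mathbb E\Theta_T-k\Phi_M-U^M(0).\tag{12}$$

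By (3) and the strong law, almost surely $G_k>T$ for all large $T$. In that case $T-\max_{i\le k}Y_i\le\Theta_T\le T$. The maximum is $o(T)$ a.s., so $\mathbb E\Theta_T/T\to1$.

Because the MSE is finite, $\mathbb Ee_T^2$ is bounded along some sequence $T\to\infty$. Dividing (12) by $T$ along that sequence gives $\mathsf{mse}\ge c+\mu_M-f\Phi_M$. Letting $M\to\infty$ and $f\downarrow f_0\le f_{\max}$ shows that (6) is a lower bound.

### D. Zero Duality Gap

We choose the offsets by Danskin's argument [20]. Fix $y$ and let $h(s,b)=\mathbb EV_s(b+X_y)-\mu b^2$. Take $s_j\downarrow c$, and let $b_j(y)$ be the smallest maximizer of $h(s_j,\cdot)$ on $K$. These maximizers are measurable in $y$. They are bounded, because of the penalty if $\mu>0$, and because $V_s$ has compact support if $Y=0$.

Put $b^+(y)=\liminf_jb_j(y)$. By continuity it is a maximizer at $c$. For $s>s_j$, convexity gives

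$$\frac{U_{s_j}(y)-U_c(y)}{s_j-c}\le\frac{h(s,b_j)-h(c,b_j)}{s-c}.$$

Let $j\to\infty$ along a subsequence with $b_j\to b^+$, and then let $s\downarrow c$. The right derivative of $U_c(y)$ is thus at most that of $h(\cdot,b^+)$ at $c$. The opposite inequality holds for any maximizer. If $c>0$, a sequence $s_j\uparrow c$ gives $b^-$ in the same way. By Lemma 3,

$$\Phi'_\pm(c)=\mu+\mathbb E\tau_c^\pm,\quad\text{where the starting point is }b^\pm(Y)+X_Y .$$

If $\Phi(c)=0$, take all signs to be $+$. Otherwise (7) forces $c>0$, $f_{\max}<\infty$ and $\Phi'_-(c)\le1/f_{\max}\le\Phi'_+(c)$. In this case choose the law of the signs so that $\mathbb E\Phi'_{\epsilon_i}(c)=1/f_{\max}$.

Under (8), the intervals $S_{i+1}-S_i$, $i\ge1$, are i.i.d. Their mean $\bar T$ is positive and at least $1/f_{\max}$, so the policy is feasible. Moreover, $\Phi(c)/\bar T=f_{\max}\Phi(c)$.

Let $Q_i=\int_{D_i}^{D_{i+1}}e_t^2dt$ and $b=b^{\epsilon}(Y)$. For $i\ge1$, split $Q_i$ at $S_{i+1}$. Lemma 3 and Wald's identity give

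$$\mathbb EQ_i=\big[c(\bar T-\mu)-\mathbb EV_c(b+X_Y)\big]+\big[\mu(\mathbb Eb^2+\bar T)+\tfrac12\mathbb EY^2\big]=(c+\mu)\bar T-\Phi(c).$$

Each $Q_i$ is independent of $S_i$, and $\mathbb EQ_0<\infty$. Therefore

$$\mathbb E\int_0^Te_t^2dt\le\mathbb EQ_0+\mathbb EQ_1\cdot\mathbb E\#\{i\ge1:S_i\le T\}.$$

By the elementary renewal theorem, $\mathsf{mse}\le c+\mu-\Phi(c)/\bar T$, which equals (6). This proves Theorem 1. ∎

## VI. Examples

**Compensated Poisson process.** Let $X_t$ be a unit-rate Poisson process minus $t$, and let $L<1$. A path of range at most $L$ has no jump. So under $P_L$ we have $A=0$, and $B$ has density proportional to $e^{-z}$ on $[0,L]$. Hence

$$\ell=\frac{L^2}{2(L-1+e^{-L})}-1,\qquad r=L-\ell,\qquad\kappa=\ell^2 .$$

As $L\to0$, $\ell\sim L/3$ and $r/\sqrt\kappa\to2$. Both constants in Lemma 1 are therefore sharp.

**Unit jumps.** Let $X$ be as in Theorem 4. For integers $j,k\ge0$, we have $N[A\le j,\,B\le k]=(j+1)(k+1)$. So under $P_L$ the pair $(A,B)$ is uniform on the lattice points with $j+k\le L$. This gives $\Gamma(\pm1)=\kappa(2)=2/3$, and

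$$V_c(j)=c\,\mathbf 1_{\{j=0\}}\qquad(j\in\mathbb Z,\ c\le2/3).$$

Take $Y=0$ and $f_{\max}=1/2$. The slope of $V_c(0)$ jumps from $1$ to $4$ at $c=2/3$, so $\mathsf{mse}_L=1/3=\mathsf{mse}_W$.

In Problem H we may instead reset the error to $1/3$ and sample when it leaves $\{1/3,-2/3\}$. The mean times spent at these two points are $4/3$ and $2/3$. The rate is again $1/2$, and the MSE is $2/9$. Thus the two problems can differ even for a symmetric source.

*Proof of Theorem 4.* As $y\to0$,

$$\mathbb EV_{2/3}(X_y)=\tfrac23\,\mathbb P(X_y=0)=\tfrac23\big(1-y+\tfrac34y^2-\tfrac5{12}y^3\big)+O(y^4),$$

$$\mathbb EV^W_{2/3}(W_y)=\tfrac16\mathbb E(2-W_y^2)^2+O(y^4)=\tfrac23\big(1-y+\tfrac34y^2\big)+O(y^4).$$

So in Problem L, $0<\Phi(2/3)<\Phi^W(2/3)$ for small $y$. The chosen rate makes $c^*=2/3$ for $W$. Evaluating (6) for $X$ at $c=2/3$ gives $\mathsf{mse}_L>\mathsf{mse}_W$. ∎

## VII. Conclusion

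Problems L and H have exact two-threshold solutions for every finite-variance Lévy source, and the value found in [1] is the worst case over the class $\mathcal C$.

Two questions remain open for sources outside $\mathcal C$. We do not know whether queueing a sample can help the last-sample estimator, or whether $\mathsf{mse}_H\le\mathsf{mse}_W$ always holds when the delay is positive. Estimators that use silence are not covered here.

## Appendix A: Proof of Lemma 2

### 1) Reduction to random walks

Replace $X_t$ by $X_{h\lfloor t/h\rfloor}$ with $h=2^{-k}$. For fixed $t$, the triple $(A_t,B_t,X_t)$ converges a.s. as $k\to\infty$, and the range increases to $R_t$. So the indicator of $\{R_t\le L\}$ converges as well. It is dominated by its version for $h=1$, whose expectation decays geometrically in $t$.

Hence, for each $L$, the laws $P_L$ converge weakly on a common compact set, and (a)–(c) pass to the limit. So does (d), by bounded convergence, since (c) gives $0\le2uv/\Delta\le L/2$.

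It therefore suffices to treat a nondegenerate random walk, with $N$ the sum over $j\ge0$ of the laws of its first $j$ steps. Formula (10) holds for walks too.

### 2) Parts (a) and (d)

Cut a finite path at the first time it attains its maximum. The first piece, possibly empty, ends strictly above all its earlier values. The second piece never exceeds its starting value. Any two such pieces can be joined, so $N$ is the product of a measure on first pieces and a measure on second pieces.

The first piece determines $A$, and the second determines $A-X$. If their ranges are $R_1$ and $R_2$, then $R=\max(R_1,R_2)$. So $\{R\le L\}$ is a product event, which proves the independence in (a). Reversing the order of the increments preserves $N$ and $R$ and turns $A-X$ into $B$. This completes (a).

For (d), note that the first maximum precedes the first minimum exactly when $R_1<R_2$. On this event, given $R_2=s$, the variable $A$ has its law under $N(\,\cdot\mid R<s)$. Since $\ell$ is continuous, $(\ell(s)-A)^2$ then has conditional mean $\kappa(s-)$.

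If $R>0$ and the minimum comes first, apply the same argument to $-X$ and use $(\ell(R)-A)^2=(r(R)-B)^2$. Together the two cases give

$$N\big[(\ell(R)-A)^2;\,R\in ds\big]=\kappa(s-)\,dn(s),\qquad s>0 .$$

Now $n(L)\kappa(L)=N[(\ell(L)-A)^2;\,R\le L]$. By Fubini's theorem,

$$d(n\kappa)=\kappa(s-)\,dn+2n\,u\,\ell'\,ds .$$

The product rule says that $d(n\kappa)=\kappa(s-)\,dn+n\,d\kappa$. Comparing the two and using (10) proves (d).

### 3) Restart inequalities and part (b)

Rescale so that $L=1$, and omit the subscript $L$. Let $F$ and $G$ be the distribution functions of $A$ and $B$ under $P_1$.

Let $p(y)$ be the probability that the walk exceeds $y$ while its range is still at most $1$. Restart the walk when it first exceeds $y$. As long as $A\le y+t$ and $R\le1$, the restarted walk has supremum at most $t$ and range at most $1$. Hence

$$F(y+t)-F(y)\le p(y)F(t),\qquad y,t\ge0,$$

and the analogous inequality holds for $G$. In particular, $F$ and $G$ are subadditive.

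Put $\pi(z)=p(1-z)$, which is nondecreasing in $z$. A path of range at most $1$ cannot both exceed $1-z$ and fall below $-z$. So for $0\le z\le1$,

$$1-F(1-z)\le\pi(z)F(z),\qquad1-G(z)\le(1-\pi(z))\,G(1-z).\tag{13}$$

The second inequality is equivalent to

$$G(z)-\pi(z)\ge(1-\pi(z))(1-G(1-z)).\tag{14}$$

Let $\bar F(z)=\int_0^zF$ and $\bar G(z)=\int_0^zG$. Integrating $F(z)\le F(t)+F(z-t)$ over $t\in[0,z]$, and likewise for $G$, gives

$$zF(z)\le2\bar F(z),\qquad zG(z)\le2\bar G(z).\tag{15}$$

Thus $\bar G(z)/z^2$ is nonincreasing. Also

$$\langle(s-A)(s-3A)\rangle\ge\langle(s-A)(s-3A);\,A\le s\rangle=2\int_0^s\big(2\bar F(z)-zF(z)\big)dz\ge0 .$$

Taking $s=3\ell/2$ proves (b).

### 4) Part (c)

Let $H=1-B$, $g=\langle H\rangle$ and $\Sigma=\langle H^2\rangle-g^2/2$. We must show that $\langle A^2\rangle\le\Sigma$. Define

$$\psi(z)=\int_0^z2(1-t)G(t)\,dt=\big\langle(H^2-(1-z)^2)^+\big\rangle .$$

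By (15), $z\psi'(z)\le4(1-z)\bar G(z)\le2\psi(z)$. So $\psi(z)/z^2$ is nonincreasing.

For $y\in[\frac12,1)$, put $z=1-y$ and

$$x_y=\langle(1-A^2/y^2)^+\rangle,\qquad E_y=\int_0^z2(1-t)\big(G(t)-\pi(t)\big)F(t)\,dt\ge0 .$$

By (13), the monotonicity of $\psi(z)/z^2$, and $z\le y$,

$$\langle(A^2-y^2)^+\rangle+E_y\le\int_0^z2(1-t)G(t)F(t)\,dt=\langle\psi(z)-\psi(A);\,A\le z\rangle\le\psi(z)\,x_y .$$

Since $\langle\min(A,y)^2\rangle=y^2(1-x_y)$, we obtain

$$\langle A^2\rangle\le y^2-x_y\big(y^2-\psi(1-y)\big)-E_y.\tag{16}$$

**Case 1: $\psi(\frac12)\ge\frac14$.** Choose $y\in[\frac12,1)$ with $\psi(1-y)=y^2$. Then $\langle A^2\rangle\le y^2$ by (16). Applying Cauchy–Schwarz to $Hy=\min(H,y)\max(H,y)$ gives

$$g^2y^2\le\langle\min(H,y)^2\rangle\langle\max(H,y)^2\rangle=(\langle H^2\rangle-y^2)\cdot2y^2 .$$

Thus $y^2\le\Sigma$, as required.

**Case 2: $\delta:=\frac14-\psi(\frac12)>0$.** Let $\gamma=G(\frac12)$, which is at least $\frac12$ by subadditivity. Define $q$ and $w$ by

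$$\gamma=\frac1{1+q},\qquad3\psi(\tfrac12)=\frac1{1+w}.$$

Then $\delta=(3w-1)/(12(1+w))$. Integration by parts and (15) give

$$\psi(\tfrac12)=\bar G(\tfrac12)+2\int_0^{1/2}\bar G\ge\tfrac43\bar G(\tfrac12)\ge\tfrac\gamma3 .$$

Therefore $\frac13<w\le q\le1$.

For $s\ge\frac12$ we have $s-\langle B\rangle\le\bar G(s)\le4\bar G(\frac12)s^2\le s^2/(1+w)$. The choice $s=(1+w)/2$ shows that

$$m:=(1+w)/8\le\min\{\langle B\rangle/2,\ 1/4\}.$$

At $z=\frac12$, (13) gives $1-\pi(\frac12)\ge q$, and then $F(\frac12)\ge1/(2-q)$. Put $\alpha=1/(4-2q)$. Subadditivity gives $F(t)\ge\alpha$ for $t\ge\frac14$, and (15) gives $x_{1/2}\ge2\bar F(\frac12)\ge\alpha$.

Let $d=\frac12-H$ and $\eta=w/(4-2w)\le q\alpha$. By (14),

$$E_{1/2}\ge\eta\int_{1/4}^{1/2}P_1(H<t)\,dt=\eta\,\langle\min(d,\tfrac14);\,d>0\rangle .$$

Expanding the squares verifies the identity

$$\Sigma=\frac{\langle H^2;\,d\le0\rangle}{1+\gamma}+\Big\langle\big(H-\tfrac g2\big)^2;\,d>0\Big\rangle+\frac\gamma{1+\gamma}\Big\langle\Big(H-\frac{(1+\gamma)g}{2\gamma}\Big)^2;\,d\le0\Big\rangle .$$

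The first term equals $\frac14-\delta/(1+\gamma)$, and $H-g/2=\langle B\rangle/2-d$. Drop the last term and use (16) at $y=\frac12$:

$$\Sigma-\langle A^2\rangle\ge\Big\langle\big(\tfrac{\langle B\rangle}2-d\big)^2+\eta\min(d,\tfrac14);\,d>0\Big\rangle-\delta\Big(\frac{1+q}{2+q}-\frac1{4-2q}\Big).\tag{17}$$

The integrand in (17) is at least $\eta m$ if $d\ge m$, and at least $(m-d)^2+\eta d$ otherwise. In both cases it is at least

$$\eta m-\frac{\eta^2}4=\frac{w(2-w^2)}{16(2-w)^2}\ge\frac{w(1+w)}{32},$$

where the last inequality reduces to $w^2\ge w^3$. Since $P_1(d>0)=1-\gamma\ge w/(1+w)$, the first term of (17) is at least $w^2/32$.

The factor multiplying $\delta$ is concave in $q$. Its tangent at $q=\frac23$ bounds it by $(22-9q)/64\le(22-9w)/64$. Hence

$$768(1+w)\big(\Sigma-\langle A^2\rangle\big)\ge24w^2(1+w)-(3w-1)(22-9w).$$

The right side equals $6(2w-1)^2(w+1)+(51w^2-57w+16)$. This is positive, because the quadratic has discriminant $-15$. ∎

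## Appendix B: Proof of Lemma 3

Let $\Lambda$ be the least $L$ such that $[x-B,x+A]\subset[-\ell(L),r(L)]$. Then $\bar\Gamma^x=\kappa(\Lambda)$ and $\Lambda\ge R$. We first show that, for every continuous compactly supported $\varphi$ on $[0,\infty)$,

$$N\big[\big((x+X)^2-\kappa(\Lambda)\big)\varphi(\Lambda)\big]=0.\tag{18}$$

Let $x\ne0$. The interval $[x-B,x+A]$ touches at least one endpoint of $[-\ell(\Lambda),r(\Lambda)]$. If it touches both, then $x=r(R)-A$. Since $N$ is $\sigma$-finite, this event is null for all but countably many $x$.

The right endpoint is touched exactly on the event $\{x+A>0,\ R\le s\}$, where $s=r^{-1}(x+A)$. On this event $\Lambda=s$ and $x+X=r(s)-(A-X)$.

Put $s_j=2^{-j}\lceil2^js\rceil$. Both $s$ and $s_j$ are functions of $A$. Applying Lemma 2(a) at each value of $s_j$ gives

$$N\Big[\big((r(s_j)-(A-X))^2-\kappa(s_j)\big)\varphi(s);\ x+A>0,\ R\le s_j\Big]=0 .$$

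As $s_j\downarrow s$, dominated convergence shows that the right endpoint contributes zero to (18). The left endpoint is handled by passing to $-X$. So (18) holds outside a countable set of $x$. Its left side is continuous in $x$, so it holds for all $x$.

Continuous test functions determine a locally finite signed measure, so (18) also holds for $\varphi=\mathbf 1_{[0,L]}$. That is,

$$\mathbb E\int_0^{\tau_c^+}(x+X_t)^2dt=\mathbb E\int_0^{\tau_c^+}\bar\Gamma^x_t\,dt.\tag{19}$$

Lévy processes are quasi-left-continuous, so $\tau^+_{c'}\uparrow\tau_c^-$ a.s. as $c'\uparrow c$. Thus (19) holds for $\tau_c^-$ too. Up to endpoints, $[0,\tau_c^+)$ and $[0,\tau_c^-)$ are the sets of times at which $\bar\Gamma^x_t\le c$ and $\bar\Gamma_t^x<c$. This proves the assertions about equality and about derivatives.

For a general $\tau$, fix $c'$. On $\{\tau<\tau^+_{c'}\}$, apply (19) to the process restarted at $\tau$. Its running supremum of $\Gamma$ is at most $\bar\Gamma^x_t$. Subtracting from (19) at level $c'$ gives

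$$\mathbb E\int_0^{\tau\wedge\tau_{c'}^+}(x+X_t)^2dt\ge\mathbb E\int_0^{\tau\wedge\tau_{c'}^+}\bar\Gamma^x_t\,dt .$$

Let $c'\to\infty$ and use $c-\bar\Gamma^x_t\le(c-\bar\Gamma^x_t)^+$. ∎

## Appendix C: Proofs of Theorems 2 and 3

Let $X$ have Gaussian variance $\sigma_0^2$ and Lévy measure $\nu$. Then $\sigma_0^2\delta_0+z^2\nu(dz)$ is a probability law. Let $\zeta$ have this law, and let $\theta$ have density $2(1-t)$ on $[0,1]$. Take $\theta$, $\zeta$ and $X$ independent, and put $J=\theta\zeta$.

Apply Taylor's formula with integral remainder to the generator of $X$. For smooth $\varphi$ with bounded derivatives, this gives

$$\mathbb E\varphi(x+X_t)-\varphi(x)=\tfrac12\int_0^t\mathbb E\varphi''(x+X_s+J)\,ds.\tag{20}$$

**Lemma 4.** *For every unit-variance source and all $c\ge0$ and $x\in\mathbb R$, we have $\mathbb EV_c(x+J)\ge V_c^W(x)$.*

*Proof.* Apply Lemma 3 to the rule that waits a time $t$ and then stops optimally. It gives

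$$\mathbb EV_c(x+X_t)-V_c(x)\le t(x^2-c)+t^2/2 .$$

Integrate against a smooth compactly supported $\varphi\ge0$, and move the shift by $X_t$ onto $\varphi$. Divide by $t$ and let $t\to0$, using (20) for $-X$. We find that $g(x)=\mathbb EV_c(x+J)$ satisfies $g''\le2(x^2-c)$ in the sense of distributions.

On $(-\sqrt{3c},\sqrt{3c})$ we have $(V_c^W)''=2(x^2-c)$. So the continuous function $g-V_c^W$ is concave there. It is nonnegative at both endpoints and outside the interval, hence everywhere. ∎

*Proof of Theorem 3.* Let $\lambda=\int z^4\nu(dz)$. Then $\mathbb EJ^2=\lambda/6$ and $\mathbb EX_Y^4=3\mathbb EY^2+\lambda\mu$, where $\lambda\mu$ is read as $0$ if $\mu=0$. Averaging (5) over $b=J$ and using Lemma 4 gives

$$\Phi(c)\ge c\mu+\mathbb EV_c^W(X_Y)-\tfrac16\mathbb EX_Y^4 .$$

By (9), the right side equals $\mathbb E\max_{m\ge X_Y^2}(cm-m^2/6)$. Take $m=\max(\beta,X_Y^2)$. Since $f_{\max}\ge1/\mathbb Em$,

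$$c-f_{\max}\Phi(c)^+\le c-\frac{\Phi(c)}{\mathbb Em}\le\frac{\mathbb Em^2}{6\,\mathbb Em}$$

for every $c$. Now apply (6). For $Y=0$, take $\beta=1/f_{\max}$ and compare with (2). ∎

*Proof of Theorem 2.* We use the following classical facts [21], [22].

- Convolutions of symmetric unimodal laws or functions on $\mathbb R$ are symmetric unimodal.
- Convolutions of radially nonincreasing functions on $\mathbb R^3$ are radially nonincreasing.
- A coordinate of a uniform point on a centered sphere in $\mathbb R^3$ is uniform on an interval. Hence every symmetric unimodal law is the law of a coordinate of an isotropic vector in $\mathbb R^3$.

*Step 1: a lift to three dimensions.* Let $\mathcal E$ consist of the first-coordinate laws of mixtures of uniform distributions on centered balls in $\mathbb R^3$, radius zero included. Its members are symmetric unimodal. It contains the centered Gaussian laws and is closed under mixing, convolution and weak limits.

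The function $k$ is convex, and integrability forces it to vanish at infinity. So $k(z^2)$ is a mixture of the functions $(a^2-z^2)^+$, which are proportional to coordinate densities of uniform balls. Keeping only $a>\varepsilon$ gives a compound Poisson process whose jump law is in $\mathcal E$. Adding the Brownian part and letting $\varepsilon\to0$ shows that the law of $X_t$ is in $\mathcal E$.

*Step 2: the offset is zero.* Here $\ell=r$. By induction on $j$, the probability that $x+X$ lies in $[-r,r]$ at the times $0,h,\dots,jh$ is even and unimodal in $x$. Dyadic refinement gives the same property for $\mathbb E\tau_c^+$, and hence for $V_c(x)=\int_0^c\mathbb E\tau_s^+\,ds$.

So $\mathbb EV_c(b+X_y)$ is maximal at $b=0$. It follows that $\mathsf{mse}_L=\mathsf{mse}_H$, and by Lemma 4,

$$U_c(y)=\mathbb EV_c(X_y)\ge\mathbb EV_c(X_y+J)\ge\mathbb EV_c^W(X_y).\tag{21}$$

*Step 3: replacing $X_y$ by $W_y$.* Let $W$ be independent of $(X,J)$, and put $Z_s=X_s+W_{y-s}$ for $0\le s\le y$. The function $V_c^W$ has a Lipschitz derivative. For $s<y$, the heat equation and (20) give

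$$\frac d{ds}\mathbb EV_c^W(Z_s)=\tfrac12\mathbb E\big[(V_c^W)''(Z_s+J)-(V^W_c)''(Z_s)\big].\tag{22}$$

By Step 1, $Z_s$ is distributed as the first coordinate of a vector $\mathbf Z$, the sum of a ball mixture and an independent nondegenerate isotropic Gaussian vector. The law of $J$ is symmetric unimodal, so $J$ is distributed as the first coordinate of an isotropic vector $\mathbf J$, which we take independent of $\mathbf Z$.

With $\beta=3c$, the average of $(V_c^W)''$ over $[-a,a]$ is

$$(V_c^W)'(a)/a=-\tfrac23(\beta-a^2)^+ .$$

Conditioning on the lengths of the isotropic vectors $\mathbf Z$ and $\mathbf Z+\mathbf J$, we see that (22) equals

$$\tfrac13\,\mathbb E\big[(\beta-|\mathbf Z|^2)^+-(\beta-|\mathbf Z+\mathbf J|^2)^+\big].$$

The function $\mathbf x\mapsto\mathbb E(\beta-|\mathbf Z+\mathbf x|^2)^+$ is radially nonincreasing, so this expression is nonnegative. Integrating over $s$ gives $\mathbb EV_c^W(X_y)\ge\mathbb EV_c^W(W_y)$. With (21), we obtain $\Phi\ge\Phi^W$, and (6) yields $\mathsf{mse}_L\le\mathsf{mse}_W$.

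*Step 4: strictness.* Let $\nu\ne0$ and $c>0$, so that $\mathbb P(J\ne0)>0$.

The radial function in Step 3 is a positive mixture of Gaussian measures of balls centered at $\mathbf x$. It therefore has a strict maximum at $0$, and the inequality of Step 3 is strict for $y>0$.

For $y=0$, the first inequality in (21) is strict. Indeed, if $b\ne0$ and $0<s<\Gamma(b)$, then $\mathbb E\tau_s^+$ is zero from $b$ and positive from $0$. Hence $V_c(b)<V_c(0)$.

Thus $\Phi>\Phi^W$ on $(0,\infty)$. Let $c^*$ be given by (7) for $X$.

- If $\Phi(c^*)>0$, the expression maximized in (6) is strictly larger for $W$ at $c^*$.
- If $\Phi(c^*)=0$ and $c^*>0$, then $\Phi^W(c)<0$ for some $c>c^*$. Hence $\mathsf{mse}_W\ge\mu+c>\mathsf{mse}_L$.
- If $c^*=0$, then $Y=0$ a.s., and $\mathsf{mse}_L=0<\mathsf{mse}_W$. ∎
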